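# The Price of Non-Convexity in $\ell_p-\ell_q$ Multiple Kernel Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The $\ell_p-\ell_q$ penalty with $p<1$ lets several learning tasks share a few kernels, but the resulting problem is non-convex and is solved in practice by local methods. We ask how close to its global minimum a polynomial-time algorithm can get, and whether this deteriorates as tasks are added. For $T$ SVM tasks with at most $n$ examples each, $0\le p<1$ and $1\le q\le\infty$, we give a randomized algorithm whose approximation ratio is at most an absolute constant times $(n+\min\{q/p,\log T\})^{1-p}$. For every fixed $(p,q,n)$, we prove that improving this ratio by more than an absolute constant is NP-hard, even for linear classifiers. Thus, when $p>0$ and $q<\infty$, the optimal ratio is bounded independently of the numbers of tasks and kernels. In contrast, the reweighted $\ell_1-\ell_q$ scheme can lose a factor of order $T^{1-p}$ with two examples per task. The algorithm rounds a convex relaxation over kernels and scales. Its analysis rests on a sampling inequality for seminorms that needs no moment assumption and loses no logarithmic factor.**

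***Index Terms*—Multi-task learning, multiple kernel learning, mixed-norm, non-convex penalty, approximation algorithms, hardness of approximation**

## I. Introduction

Multi-Task Learning (MTL) is most attractive when there are many related tasks and each has few examples. One way to relate the tasks is to require that they use the same small set of features or kernels. Argyriou et al. [2] and Obozinski et al. [20] obtain this effect with the convex $\ell_1-\ell_2$ norm. Rakotomamonjy et al. [22] enlarge the choice to the $\ell_p-\ell_q$ penalties, and report that $p<1$ selects markedly fewer kernels at comparable accuracy. They handle the non-convex problem through a sequence of reweighted $\ell_1-\ell_q$ problems, which comes with a local guarantee only.

In this work, we study what is lost globally. For one hard-margin task with $n$ examples, a familiar argument gives an answer. Some solution of the convex problem uses at most $n$ kernels, so by Hölder's inequality its $\ell_p$ penalty is within a factor $n^{1-p}$ of the best. For $T$ tasks, the same argument gives $(nT)^{1-p}$. We show below that a loss of order $T^{1-p}$ does occur and that reweighting does not repair it. Is this dependence on the number of tasks a property of the problem, or only of the algorithm?

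We show that it is a property of the algorithm. Up to absolute constants, the best ratio achievable in polynomial time is

$$\rho=\Big(n+\min\Big\{\frac qp,\ \log_2T\Big\}\Big)^{1-p}.\tag{1}$$

Theorem 1 provides the algorithm, for arbitrary kernels and with no assumption on the data. Theorem 2 provides the matching hardness, for every fixed $(p,q,n)$ as the numbers of tasks and features grow.

In the range $0<p<1$, $1\le q\le2$ treated in [22], the worst-case ratio is therefore of order $n^{1-p}+1/p$. For instance, the $\ell_{1/2}-\ell_2$ problem can be approximated within $O(\sqrt n)$, however many tasks there are. Formula (1) also separates every finite $q$ from $q=\infty$, for which a dependence on $T$ is unavoidable. For $p=0$, where the penalty counts the selected kernels, it gives $n+\log_2T$.

Section II states the problem and reviews related works. Section III develops the algorithm and Section IV the lower bounds. Section V discusses what remains open. The longer proofs are in the appendix.

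## II. Multi-task kernel selection framework

### A. Framework

Task $t\in\{1,\dots,T\}$ has $n_t\le n$ examples $(x_{i,t},y_{i,t})$ with $y_{i,t}=\pm1$. Its decision function is $f_t=\sum_{k=1}^Mf_{t,k}+b_t$, where $f_{t,k}$ lies in the Reproducing Kernel Hilbert Space of a kernel $K_k$. Write $\|f_{\cdot,k}\|_q$ for the $\ell_q$ norm of the vector $(\|f_{t,k}\|)_t$. The problem of [22] is to minimize $F=L+\Omega_{p,q}$, where $L=\sum_tL_t$ and

$$L_t(f_t)=C\sum_i\big(1-y_{i,t}f_t(x_{i,t})\big)_+,\qquad \Omega_{p,q}(f)=\sum_{k=1}^M\|f_{\cdot,k}\|_q^p.\tag{2}$$

We denote the minimum by $F^\star$. In the *linear case*, each kernel is one coordinate, so that $f_t(x)=w_t^\top x+b_t$ and $\|f_{t,k}\|=|w_{t,k}|$.

The input consists of the labels, a rational $C>0$ and rational positive semidefinite Gram matrices. The exponents $p\in[0,1)$ and $q\in[1,\infty]$ are fixed, and rational when finite. We use the convention $0^0=0$. If $p=0$ or $q=\infty$, we set $q/p=\infty$ and $p/q=0$. An *absolute* constant depends on nothing, not even on $p$ and $q$.

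If every task has a single class, the biases alone give $F=0$. We exclude this case, so $n\ge2$.

We need the SVM dual. Let

$$\mathcal A_t=\Big\{\alpha\in[0,C]^{n_t}:\sum_i\alpha_iy_{i,t}=0\Big\},\qquad g_{t,k}(\alpha)=\Big\|\sum_i\alpha_iy_{i,t}K_k(x_{i,t},\cdot)\Big\|.$$

Each $g_{t,k}$ is a *Euclidean seminorm*, meaning the square root of a positive semidefinite quadratic form. For $u\in\mathbb R_+^M$, let $V_t(u)$ be the smallest value of $L_t$ under the constraints $\|f_{t,k}\|\le u_k$. Writing the hinge loss as a maximum over $[0,C]^{n_t}$ and applying the minimax theorem gives

$$V_t(u)=\max_{\alpha\in\mathcal A_t}\Big\{\mathbf 1^\top\alpha-\sum_ku_k\,g_{t,k}(\alpha)\Big\}.\tag{3}$$

### B. Related works on non-convex penalties

The statistical properties of penalties of this type have been studied by Huang et al. [18]. The computational results closest to ours concern a single task. Ge et al. [15] and Chen et al. [8] prove that $\ell_p$ minimization and $\ell_p$-penalized least squares are strongly NP-hard. Chen et al. [9] extend this to polynomially large additive errors and to general losses and concave penalties. For $p=0$, Amaldi and Kann [1] and Foster et al. [13] exclude factors of the form $2^{\log^{1-\epsilon}M}$, assuming that NP does not have quasi-polynomial-time algorithms. These bounds do not come with matching algorithms, and they do not separate the roles of $n$ and $T$.

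On the positive side, Cardinal and Dumeunier [6, Theorem 8] analyze the greedy algorithm for set cover with concave costs. Their bound is at most $1/p$ when a set serving $c$ elements costs $c^p$. This corresponds to the hard-margin version of (2) with $q=1$ and a single 0/1 constraint per task. We know of no earlier guarantee for the general problem that is independent of $T$ and $M$.

Our proofs use several known ideas. The relaxation starts from the semi-infinite view of multiple kernel learning of Sonnenburg et al. [24]. We truncate its coefficients, and use a failed rounding to find a violated constraint, as Carr et al. [7] do for knapsack cover inequalities.

The sampling argument combines the double sample of Vapnik and Chervonenkis [26] with the leave-one-out counting of Gärtner and Welzl [14]. Cohen et al. [10] apply such counting to leverage scores. Hayakawa et al. [17] obtain a logarithm-free bound for the related event that a random convex hull contains a given point. Jambulapati et al. [19] sparsify sums of norms, but with sampling probabilities tailored to the sum, whereas our probabilities must serve all tasks at once.

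Finally, reductions from label cover to linear systems go back to Arora et al. [3]. We compress such a reduction with the sparse $\ell_1$ embeddings of Berinde et al. [5], used on a fixed support as in Price [21].

## III. An approximation algorithm for the $\ell_p-\ell_q$ problem

We first build a convex relaxation. We then show that a small random sample from a fractional solution is enough for any given task, with high probability. The tasks for which a sample fails are passed on to a fresh sample, and the concavity of the penalty makes this cheap. Throughout this section,

$$m=n+1+\big\lceil\min\{q/p,\log_2T\}\big\rceil,\qquad F_m^\star=\min_f\big\{L(f)+m^{1-p}\,\Omega_{p,q}(f)\big\}.$$

Note that $m^{1-p}\le2\rho$.

### A. A convex relaxation over kernels and scales

Let $B$ be an integer and $\omega>0$ a rational, both specified in Proposition 1. An *atom* is a pair $j=(k_j,\sigma_j)$ made of a kernel and a scale $\sigma_j\in\{2^{-B},2^{-B+1},\dots,2^B\}$. Its cost is a rational $c_j$ between $m^{1-p}\sigma_j^p$ and twice this value.

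The relaxation has three kinds of variables. The variable $\theta_j$ says whether atom $j$ is selected, $\sigma_jz_{t,j}$ is the norm that task $t$ puts on it, and $\xi_t$ bounds the loss of task $t$. Let $\mathcal R$ be the convex set defined by

$$\xi_t\ge\omega/T,\qquad 0\le\theta_j\le2,\qquad z_{t,j}\ge0,\tag{4}$$

$$\|z_{\cdot,j}\|_q\le\theta_j,\tag{5}$$

$$\xi_t+\sum_j\min\big\{(\mathbf 1^\top\alpha)\,\theta_j,\ \sigma_jg_{t,k_j}(\alpha)\,z_{t,j}\big\}\ge\mathbf 1^\top\alpha\qquad\forall t,\ \forall\alpha\in\mathcal A_t.\tag{6}$$

The objective is $\Gamma=\sum_t\xi_t+\sum_jc_j\theta_j$. The minimum in (6) prevents a tiny fraction of a very large atom from satisfying a constraint on its own.

*Proposition 1:* One can compute in polynomial time a polynomially bounded integer $B$ and rationals $\omega,\eta>0$ such that $\omega\le F_m^\star\le CnT$ and the set $\mathcal R\cap\{\Gamma\le8F_m^\star\}$ contains a cube of side $\eta$.

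*Proof:* We round the norms of a minimizer up to the nearest scale. See Appendix A. ∎

We do not know how to check all the constraints (6), since this is a non-convex problem in $\alpha$. It will be enough to check them at a few random points.

### B. Sampling from a fractional solution

Let $P$ be a non-empty compact convex subset of a space of dimension at most $n$. Consider finitely many Euclidean seminorms $\nu_j$ on that space, with weights $\theta_j\ge0$. We call $\alpha\in P$ *covered* if

$$\sum_j\theta_j\min\{1,\nu_j(\alpha)\}\ge\tfrac14.$$

For a multiset $S$ of indices, define

$$\mu(S)=\min_{\alpha\in P}\sum_{j\in S}\nu_j(\alpha),\qquad\Phi_S(\alpha)=\sum_{j\in S}\psi(\nu_j(\alpha)),$$

where $\psi(s)=s+s^2$ on $[0,2]$ and $\psi(s)=5s-4$ for $s\ge2$. The function $\psi$ is convex, increasing and 5-Lipschitz, and $s\le\psi(s)\le5s$.

Fix any deterministic rule that assigns to $S$ a *test point* $\alpha(S)\in P$ with

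$$\Phi_S(\alpha(S))\le\min_P\Phi_S+\frac1{|S|+1}.\tag{7}$$

A *random half* of $S$ keeps each element independently with probability $1/2$, repeated elements being treated as distinct.

*Proposition 2:* Let $m\ge n$ be an integer and $N=528m$. Let $S$ contain each index $j$ a Poisson number of times, with mean $2N\theta_j$, independently. Given $S$, let $S_1,\dots,S_m$ be independent random halves of $S$. Then

$$\Pr\big[\mu(S)<m\ \text{ and }\ \alpha(S_1),\dots,\alpha(S_m)\text{ are all covered}\big]\le2^{1-m}.$$

*Proof:* See Appendix B. ∎

In particular, if every point of $P$ is covered, oversampling by a factor $O(n)$ makes the sampled sum of order at least $n$ on the whole of $P$. The bound does not involve the total weight $\sum_j\theta_j$ or the conditioning of the seminorms.

### C. Rounding or cutting

Consider a rational point $(\xi,\theta,z)$ and a budget $\gamma$ such that

$$\text{(4) holds},\qquad\Gamma\le\gamma,\qquad\|z_{\cdot,j}\|_q\le2\theta_j\quad\forall j.\tag{8}$$

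Atoms with $\theta_j=0$ have $z_{\cdot,j}=0$ and play no role in the sampling. For the others, let $a_{t,j}=\sigma_jz_{t,j}/\theta_j$, so that $\|a_{\cdot,j}\|_q\le2\sigma_j$. For task $t$, we apply Section III-B to

$$P_t=\{\alpha\in\mathcal A_t:\mathbf 1^\top\alpha=2\xi_t\},\qquad\nu_{t,j}=\frac{a_{t,j}}{2\xi_t}\,g_{t,k_j},$$

and write $\mu_t(S)$ and $\alpha_t(S)$ for the corresponding objects. At a point $\alpha\in P_t$, constraint (6) reads $\sum_j\theta_j\min\{1,\nu_{t,j}(\alpha)\}\ge1/2$.

To *test* $\alpha$, we check (6) with each $g_{t,k}(\alpha)$ replaced by a rational between $g_{t,k}(\alpha)$ and $2g_{t,k}(\alpha)$. If the test passes, $\alpha$ is covered. If it fails, we replace each minimum by the term that attains it at the current point. This gives a *cut*, that is, a rational linear inequality that holds on $\mathcal R$ and is violated by the current point.

---

**Algorithm 1** Rounding a point $(\xi,\theta,z)$.

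Mark all tasks as pending. While some task is pending, perform the following round.

1. Draw a fresh multiset $S$ as in Proposition 2, common to all tasks.
2. For each pending task $t$ with $P_t\neq\emptyset$, draw $m$ random halves $S_l$ of $S$ and test the points $\alpha_t(S_l)$. If a test fails, record the cut and remove $t$ from the pending tasks.
3. For each task $t$ still pending, set $u_{t,k}=\frac1m\sum_{j\in S:\,k_j=k}a_{t,j}$. Compute $f_t$ with $\|f_{t,k}\|\le u_{t,k}$ for all $k$ and $L_t(f_t)\le V_t(u_t)+\xi_t$. If $L_t(f_t)\le3\xi_t$, set $\hat f_t=f_t$ and remove $t$ from the pending tasks.

Return a cut if one was recorded, and $\hat f$ otherwise.

---

*Proposition 3:* Under (8), Algorithm 1 performs $O(\log 2T)$ rounds in expectation. With probability at least $1/2$, it returns either a cut or functions $\hat f$ with $F(\hat f)\le8448\,\gamma$.

*Proof:* We first bound the probability that a pending task $t$ survives a round. Suppose that $P_t\ne\emptyset$ and $\mu_t(S)\ge m$. For $\alpha\in P_t$,

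$$\sum_ku_{t,k}\,g_{t,k}(\alpha)=\frac{2\xi_t}m\sum_{j\in S}\nu_{t,j}(\alpha)\ge2\xi_t=\mathbf 1^\top\alpha.$$

Any $\alpha\in\mathcal A_t$ with $\mathbf 1^\top\alpha\ge2\xi_t$ can be scaled down into $P_t$, so by homogeneity the expression maximized in (3) is non-positive at $\alpha$. At the other points of $\mathcal A_t$ it is less than $2\xi_t$. Hence $V_t(u_t)\le2\xi_t$, and the task does not survive. The same conclusion holds when $P_t=\emptyset$, because then $\mathbf 1^\top\alpha<2\xi_t$ on all of $\mathcal A_t$.

A surviving task therefore has $\mu_t(S)<m$ and only covered test points. By Proposition 2, this has probability at most $\delta=2^{1-m}$, conditionally on the earlier rounds. If $\mathcal T_r$ is the set of tasks pending at the start of round $r=0,1,\dots$, we obtain

$$\Pr[t\in\mathcal T_r]\le\delta^r.$$

This proves the bound on the number of rounds.

Let $a_j^{(r)}$ be the vector $a_{\cdot,j}$ with the entries outside $\mathcal T_r$ set to zero. We claim that

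$$\mathbb E\,\|a_j^{(r)}\|_q^p\le2^{-r}\|a_{\cdot,j}\|_q^p.\tag{9}$$

If $q/p\le\log_2T$, then $\delta\le2^{-q/p}$, and Jensen's inequality bounds the left side by $(\delta^r\sum_ta_{t,j}^q)^{p/q}$. Otherwise $\delta\le1/(2T)$, and $\Pr[\mathcal T_r\ne\emptyset]\le\min\{1,T\delta^r\}\le2^{-r}$. Both cases give (9), and neither needs independence between tasks.

Let $S^{(r)}$ be the sample of round $r$. If no cut is recorded, the vector $(\|\hat f_{t,k}\|)_t$ is bounded entrywise by $\frac1m\sum_r\sum_{j\in S^{(r)}:\,k_j=k}a_j^{(r)}$. Since $\|\cdot\|_q^p$ is monotone and subadditive on non-negative vectors,

$$F(\hat f)\le Z:=3\sum_t\xi_t+m^{-p}\sum_r\sum_{j\in S^{(r)}}\|a_j^{(r)}\|_q^p.$$

The variable $Z$ is defined whether or not a cut is recorded. The sample $S^{(r)}$ is independent of $\mathcal T_r$, so (9) gives

$$\mathbb EZ\le3\sum_t\xi_t+2m^{-p}\sum_j2N\theta_j(2\sigma_j)^p\le3\sum_t\xi_t+4224\sum_jc_j\theta_j\le4224\,\gamma.$$

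Markov's inequality concludes the proof. ∎

We now use Algorithm 1 as an oracle for the central-cut ellipsoid method [16, Theorem 3.2.1]. Given a closed convex set in a known ball and a volume $v>0$, this method queries rational points. Their number and size are polynomial in the dimension and in the encoding lengths of the ball and of $v$. If every query is answered by a valid inequality that the point violates, then the set has volume at most $v$.

***Theorem 1:*** There is an absolute constant $c_1$ such that, for every fixed $p\in[0,1)$ and $q\in[1,\infty]$, a randomized algorithm with polynomial expected running time always returns $\hat f$ with

$$F(\hat f)\le c_1\min_f\big\{L(f)+\rho\,\Omega_{p,q}(f)\big\}\le c_1\,\rho\,F^\star.$$

The running time is polynomial in the whole input, including $n$.

*Proof:* For $\gamma=\omega,2\omega,4\omega,\dots$, run the ellipsoid method on the bounded set $\mathcal R\cap\{\Gamma\le\gamma\}$, with $v$ equal to half the volume of a cube of side $\eta$.

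At each query, we either find a violated valid inequality directly or certify (8), as explained in Appendix D. In the second case we run Algorithm 1. If it returns a cut, we pass the cut to the ellipsoid method. If it returns $\hat f$, we evaluate $F(\hat f)$ to within $\gamma$. We output $\hat f$ if the result is at most $9000\gamma$, and run Algorithm 1 again otherwise. By Proposition 3, a query needs at most two runs in expectation.

By Proposition 1, once $\gamma\ge8F_m^\star$ the queries cannot all be answered by violated inequalities. The procedure thus stops with $\gamma\le16F_m^\star$, after polynomially many queries. Its output satisfies $F(\hat f)\le9001\gamma$, and $F_m^\star\le2\min_f\{L+\rho\,\Omega_{p,q}\}$. Appendix D checks that each run takes polynomial expected time. ∎

The first inequality of Theorem 1 says more than the ratio alone. Against any competitor $f$, only the penalty is inflated by $\rho$, while the loss is inflated by a constant.

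## IV. Lower bounds

All instances in this section are linear, with $C=1$. We say that a task has the *constraint* $w^\top x\ge1$ when it contains the two examples $(x,+1)$ and $(-x,-1)$. Their loss is

$$(1-w^\top x-b)_++(1-w^\top x+b)_+\ge2\,(1-w^\top x)_+,\tag{10}$$

with equality for $b=0$.

### A. A toy dataset on which reweighting fails

The reweighting scheme starts from $\beta_k=1$ and minimizes $L(f)+\sum_k\beta_k\|f_{\cdot,k}\|_q$. It then sets $\beta_k=\varphi(\|f_{\cdot,k}\|_q)$ and repeats. We allow any positive non-increasing $\varphi$, which includes the choice $\varphi(s)=p/(\epsilon+s^{1-p})$ of [22]. The weighted penalty may also be squared, as in their solver.

*Proposition 4:* For every $T$, there is an instance with $n=2$ on which every iterate of this scheme satisfies $F\ge\frac14T^{1-p}F^\star$.

*Proof:* Take features $0,1,\dots,T$ and a rational $\delta$ between $T^{1/q-1}/4$ and $T^{1/q-1}/2$. Task $t$ has the single constraint $w_{t,t}+\delta w_{t,0}\ge1$. Using feature $0$ alone gives $F^\star\le(T^{1/q}/\delta)^p\le4T^p$.

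Suppose that $\beta_0$ is a largest weight, as it is initially. For all $t$, add $\delta w_{t,0}$ to $w_{t,t}$ and then set $w_{t,0}=0$. The loss is unchanged, and the weighted penalty changes by at most

$$\beta_0\big(\delta\|w_{\cdot,0}\|_1-\|w_{\cdot,0}\|_q\big)\le-\tfrac12\beta_0\|w_{\cdot,0}\|_q.$$

Thus every minimizer has $w_{\cdot,0}=0$, and $\beta_0$ remains a largest weight. By induction, every iterate satisfies $F\ge\sum_t[2(1-w_{t,t})_++|w_{t,t}|^p]\ge T$. ∎

For fixed $p>0$ and $q<\infty$, Theorem 1 gives a constant ratio on these instances.

### B. Hardness due to the number of examples

*Proposition 5:* For every integer $s\ge1$, it is NP-hard, given an instance with $5760s$ examples per task, to distinguish $F^\star\le F_0$ from $F^\star\ge\frac1{1000}s^{1-p}F_0$. Here $F_0>0$ is an explicit threshold.

*Proof:* See Appendix C. ∎

The construction must deal with the following difficulty. Label cover needs an alphabet much larger than $s$, and a task with $O(s)$ examples cannot compare two label vectors of that length. We therefore create one task for every edge and every sparse sketch of the label vectors. The penalty forces the tasks at a vertex to share a short list of features. Most sketches are injective on these lists, so most tasks detect an inconsistency. Using many tasks in this way avoids the logarithmic factor that a single sketch valid for all lists would cost.

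### C. Hardness due to sharing

The second term of (1) is already present for $n=2$. Consider a set cover instance on $\{1,\dots,T\}$, with sets $E_1,\dots,E_M$ of size at most $\Delta$, where $\Delta\ge2$. Let $\chi$ be the size of a smallest cover. Give task $t$ the single constraint $\sum_{k:\,t\in E_k}w_{t,k}\ge1$.

*Proposition 6:* For this instance,

$$\frac{\chi}{8(\ln\Delta)^p}\le F^\star\le\Delta^{p/q}\chi.$$

*Proof:* For the upper bound, each task puts weight $1$ on one set of a smallest cover that contains it.

For the lower bound, we use standard randomized rounding. Given any solution, let $U_k=\max_t|w_{t,k}|$ and $\lambda=2\ln(2\Delta)$, so that $1\le\lambda\le4\ln\Delta$. Select each set independently with probability $\min\{1,\lambda U_k\}$, which is at most $(\lambda U_k)^p$.

By (10), at most $L$ tasks have $\sum_{k:\,t\in E_k}U_k<1/2$. Each of the others is left uncovered with probability at most $e^{-\lambda/2}=1/(2\Delta)$. Adding one set for each uncovered element gives

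$$\chi\le\lambda^p\,\Omega_{p,q}+L+\frac T{2\Delta}\le\lambda^pF+\frac\chi2,$$

where we used $T\le\Delta\chi$. The lower bound follows. ∎

***Theorem 2:*** There is an absolute constant $c_2>0$ with the following property. Fix $p\in[0,1)$, $q\in[1,\infty]$ and $n\ge2$. If a polynomial-time algorithm returns $\hat f$ with $F(\hat f)\le c_2\,\rho\,F^\star$ on every linear instance with at most $n$ examples per task, then P = NP. If the algorithm is randomized as in Theorem 1, then NP = ZPP.

*Proof:* We use two known results. Trevisan [25] shows that $\chi$ is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$ for fixed $\Delta$, and hence within $\frac12\ln\Delta$ once $\Delta$ exceeds an absolute constant. Dinur and Steurer [11] show that it is NP-hard to approximate within $\frac12\ln T$ when set sizes are unrestricted. Below, $c$ denotes small absolute constants.

Suppose that $q/p<\infty$. Then $\rho\le2\max\{n,q/p\}^{1-p}$, so it suffices to rule out the ratios $c\,n^{1-p}$ and $c\,(q/p)^{1-p}$. Ratios below $1$ are impossible, so we may assume that $n$, respectively $q/p$, exceeds any given absolute constant. The first ratio is ruled out by Proposition 5 with $s=\lfloor n/5760\rfloor$.

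For the second, take $\Delta=\lceil e^{q/p}\rceil$, so that $\Delta^{p/q}\le2e$. By Proposition 6, a ratio $r$ for $F^\star$ estimates $\chi$ within a factor $O(r(\ln\Delta)^p)$. This is NP-hard for $r\le c(\ln\Delta)^{1-p}$, and $\ln\Delta\ge q/p$.

Suppose now that $q/p=\infty$. Taking $\Delta=T$ gives $\Delta^{p/q}=1$, and the same argument rules out the ratio $c(\ln T)^{1-p}$. Since $n$ is fixed, we may assume $T\ge2^n$, and then $\rho\le2(\log_2T)^{1-p}$. ∎

## V. Conclusion

We have determined, up to absolute constants, how well the non-convex $\ell_p-\ell_q$ multi-task SVM can be approximated in polynomial time. For $p>0$ and $q<\infty$, the optimal ratio depends on the size of one task and on the exponents, and stays bounded as tasks and kernels are added. Reweighting does not have this property.

The results have three limits. First, they concern the worst-case objective value and make no claim about test error. Second, our constants are large and the algorithm relies on the ellipsoid method. We have not run it, and a practical solver with the same guarantee remains to be found. Third, the hardness proofs use many tasks, so they do not determine the best ratio when $T$ is small compared with $n$.

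## VI. Appendix

### A. Proof of Proposition 1

*Bounds on the optimum.* The zero functions give $F_m^\star\le CnT$. Let $\kappa\ge1$ be an integer such that $\kappa^2$ bounds the diagonal entries of all Gram matrices, and set $\omega=\min\{C,1/(2\kappa)\}$.

Take a task $t$ with both classes. Let $\alpha$ equal $C$ on one example of each class and $0$ elsewhere. By (3), any $f$ satisfies $L_t(f_t)\ge2C(1-\kappa\sum_k\|f_{t,k}\|)$. Hence either $L_t\ge C$, or $\sum_k\|f_{t,k}\|\ge1/(2\kappa)$. In the second case, $\Omega_{p,q}\ge(\sum_k\|f_{t,k}\|)^p\ge1/(2\kappa)$. Thus $F_m^\star\ge\omega$.

*Scales.* By projection, we may take each $f_{t,k}$ in the span of the functions $K_k(x_{i,t},\cdot)$. If $p>0$, a minimizer $f^\circ$ of $L+m^{1-p}\Omega_{p,q}$ satisfies $\|f^\circ_{\cdot,k}\|_q\le(CnT)^{1/p}$. If $p=0$, minimizing the loss over a given set of kernels is a rational linear program in the expansion coefficients, so some minimizer $f^\circ$ has polynomial bit size.

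In both cases we can compute a polynomially bounded $B$ with $\|f^\circ_{\cdot,k}\|_q\le2^B$ for all $k$. If $p>0$, we enlarge $B$ so that $mM2^{-pB}\le\omega$.

For each kernel $k$ used by $f^\circ$, let $\sigma(k)$ be the smallest scale that is at least $\|f^\circ_{\cdot,k}\|_q$. Then

$$m^{1-p}\sum_{k\text{ used}}\sigma(k)^p\le2m^{1-p}\,\Omega_{p,q}(f^\circ)+\omega.$$

*A feasible point.* Set $\xi_t=L_t(f_t^\circ)+\omega/T$. For the atoms $j=(k,\sigma(k))$, set $\theta_j=1$ and $z_{t,j}=\|f^\circ_{t,k}\|/\sigma(k)$. Set all other variables to zero. Constraints (4) and (5) hold.

In (6), if the first term attains the minimum for some selected atom, that atom alone contributes $\mathbf 1^\top\alpha$. Otherwise the sum equals $\sum_k\|f^\circ_{t,k}\|\,g_{t,k}(\alpha)$, and (6) follows from (3). The objective satisfies

$$\Gamma\le L(f^\circ)+4m^{1-p}\,\Omega_{p,q}(f^\circ)+3\omega\le7F_m^\star.$$

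*The cube.* Choose $\eta$ with $(T+1)\eta\le1$ and $\eta\,(T+(T+1)\sum_jc_j)\le\omega$. Add any number in $[0,\eta]$ to each $\xi_t$ and each $z_{t,j}$, and any number in $[T\eta,(T+1)\eta]$ to each $\theta_j$. Constraints (4)–(6) are preserved, and $\Gamma$ increases by at most $\omega\le F_m^\star$. ∎

### B. Proof of Proposition 2

The main step is a deterministic leave-one-out inequality. We write $S-i$ for $S$ with the element $i$ removed.

*Lemma 1:* For every multiset $S$,

$$\sum_{i\in S}\min\{1,\nu_i(\alpha(S-i))\}\le5\mu(S)+27n.$$

*Proof:* Assume $S\ne\emptyset$ and let $\epsilon=1/|S|$. Let $\bar\alpha$ be an exact minimizer of $\Phi_S$ on $P$. Write $\nu_i(\alpha)^2=\alpha^\top X_i\alpha$, and define

$$I=\{i\in S:\nu_i(\bar\alpha)\le1\},\qquad H=\sum_{i\in I}X_i,\qquad\|v\|_H^2=v^\top Hv.$$

For $i\in I$, let $\tau_i=\operatorname{tr}(H^+X_i)$, where $H^+$ is the pseudo-inverse. Since $0\preceq X_i\preceq H$, we have

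$$\sum_{i\in I}\tau_i=\operatorname{rank}H\le n,\qquad\nu_i(v)\le\min\{1,\sqrt{\tau_i}\}\,\|v\|_H\quad(i\in I).$$

We first show that $\Phi_S$ grows quadratically near $\bar\alpha$:

$$\Phi_S(\bar\alpha+v)\ge\Phi_S(\bar\alpha)+\|v\|_H^2\qquad\text{if }\bar\alpha+v\in P\text{ and }\|v\|_H\le1.\tag{11}$$

For $r\in[0,1]$ and $i\in I$, we have $\nu_i(\bar\alpha+rv)\le2$, so $\psi(\nu_i)=\nu_i+\nu_i^2$ along the segment. The function $r\mapsto\Phi_S(\bar\alpha+rv)-r^2\|v\|_H^2$ is therefore convex on $[0,1]$. Its right derivative at $0$ is non-negative by optimality of $\bar\alpha$, which proves (11).

Fix $i\in I$ and let $d=\min\{1,\|\alpha(S-i)-\bar\alpha\|_H\}$. Choose $\alpha'$ on the segment from $\bar\alpha$ to $\alpha(S-i)$ with $\|\alpha'-\bar\alpha\|_H=d$. By (7) and convexity, $\Phi_{S-i}(\alpha')\le\Phi_{S-i}(\bar\alpha)+\epsilon$. Together with (11), this gives

$$d^2\le\epsilon+\psi(\nu_i(\alpha'))-\psi(\nu_i(\bar\alpha))\le\epsilon+5\sqrt{\tau_i}\,d\le\epsilon+\frac{25\tau_i+d^2}2.$$

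Hence $d^2\le25\tau_i+2\epsilon$. If $d=1$, this says that $1\le25\tau_i+2\epsilon$. If $d<1$, then

$$\nu_i(\alpha(S-i))\le\nu_i(\bar\alpha)+\sqrt{\tau_i}\,d\le\nu_i(\bar\alpha)+\frac{\tau_i+d^2}2\le\nu_i(\bar\alpha)+13\tau_i+\epsilon.$$

In both cases,

$$\min\{1,\nu_i(\alpha(S-i))\}\le\nu_i(\bar\alpha)+25\tau_i+2\epsilon.$$

For $i\notin I$, the left side is at most $1\le\nu_i(\bar\alpha)$. Summing over $S$ gives the bound $\sum_i\nu_i(\bar\alpha)+25n+2$. Finally, $\sum_i\nu_i(\bar\alpha)\le\min_P\Phi_S\le5\mu(S)$. ∎

We now prove Proposition 2. Each test point is evaluated on the half that was not used to compute it:

$$Y_l=\sum_{i\in S\setminus S_l}\min\{1,\nu_i(\alpha(S_l))\}.$$

First condition on $S$. The pairs $(S',i)$ with $i\in S\setminus S'$ correspond one-to-one, through $S''=S'+i$, to the pairs $(S'',i)$ with $i\in S''\subseteq S$. Lemma 1 and the inequality $\mu(S'')\le\mu(S)$ then give

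$$\mathbb E[Y_l\mid S]=2^{-|S|}\sum_{S''\subseteq S}\ \sum_{i\in S''}\min\{1,\nu_i(\alpha(S''-i))\}\le5\mu(S)+27n.$$

When $\mu(S)<m$, this is at most $32m$. The $Y_l$ are independent given $S$, so Markov's inequality yields

$$\Pr[\mu(S)<m\text{ and }Y_l>64m\text{ for all }l]\le2^{-m}.\tag{12}$$

Next fix $l$ and condition on $S_l$ alone. By Poisson thinning, the multiplicities in $S\setminus S_l$ are independent Poisson variables with means $N\theta_j$, independent of $S_l$. Let $s_j=\min\{1,\nu_j(\alpha(S_l))\}$. We have $1-e^{-s}\ge s/2$ on $[0,1]$. So if $\alpha(S_l)$ is covered,

$$\mathbb E[e^{-Y_l}\mid S_l]=\exp\Big(-N\sum_j\theta_j(1-e^{-s_j})\Big)\le e^{-N/8}=e^{-66m}.$$

It follows that

$$\Pr[\alpha(S_l)\text{ is covered and }Y_l\le64m]\le e^{-2m}.\tag{13}$$

The event of Proposition 2 is contained in the union of the event in (12) and the $m$ events in (13). Its probability is at most $2^{-m}+me^{-2m}\le2^{1-m}$. ∎

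### C. Proof of Proposition 5

*Label cover.* An instance consists of a bipartite graph $(U,V,E)$, an alphabet $[R]=\{1,\dots,R\}$ and a map $\pi_e:[R]\to[R]$ for each edge. A labeling $a$ satisfies $e=(u,v)$ if $\pi_e(a(u))=a(v)$.

The PCP theorem [4] and parallel repetition [23] give the following statement. For every $\epsilon>0$, there is an $R$ such that it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\epsilon$ can be. The graph can be taken biregular, as in [12]. We use $\epsilon=1/(10s^2)$.

We may assume that $|U|=|V|$ and that the graph is regular. To see this, replace each $u$ by $|V|$ copies and each $v$ by $|U|$ copies, and join all copies of adjacent vertices. Satisfiable instances remain satisfiable. Choosing a random copy of each vertex shows that the best fraction does not increase.

*Sketches.* Let $h=480s$. Let $\mathcal G$ be the set of 0/1 matrices with $R$ columns and three blocks of $h$ rows, in which each column has exactly one 1 in each block. The size of $\mathcal G$ depends only on $s$. Every $G\in\mathcal G$ satisfies $\|Gx\|_1\le3\|x\|_1$. The following lemma is the expander argument of [5] on a fixed support.

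*Lemma 2:* Let $I\subseteq[R]$ with $|I|\le2s$. At least $9/10$ of the matrices $G\in\mathcal G$ satisfy $\|Gx\|_1\ge\|x\|_1$ for all $x$ supported on $I$.

*Proof:* Draw $G$ uniformly. Fix $j$ columns in $I$ and reveal their $3j$ ones in turn. Each falls in an already occupied row with conditional probability at most $j/h$. The number of such repetitions is $3j$ minus the number of occupied rows, so it does not depend on the order. It is at least $j$ with probability at most $\binom{3j}j(j/h)^j\le(8j/h)^j$.

The probability that this happens for some set of columns in $I$ is thus at most

$$\sum_{j\ge1}\Big(\frac{2es}j\Big)^j\Big(\frac{8j}h\Big)^j=\sum_{j\ge1}\Big(\frac e{30}\Big)^j<\frac1{10}.$$

Suppose that it does not happen. Order $I$ by decreasing $|x_i|$, and let $r_i$ be the number of repetitions in the $i$-th column. Then $\sum_{i\le j}r_i\le j$ for all $j$, and summation by parts gives $\sum_ir_i|x_i|\le\|x\|_1$. In each row of $Gx$, keep the first term and subtract the others. This yields $\|Gx\|_1\ge\sum_i(3-2r_i)|x_i|\ge\|x\|_1$. ∎

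*The instance.* There is one feature for each pair of a vertex and a label. For a weight vector $w$, let $w^v\in\mathbb R^R$ be its block at vertex $v$. Let $\Pi_e$ be the matrix that sends the $a$-th unit vector to the $\pi_e(a)$-th one.

For each edge $e=(u,v)$ and each $G\in\mathcal G$, we create a task with the $6h$ constraints

$$\mathbf 1^\top w^u\pm3h\,\big[G(\Pi_ew^u-w^v)\big]_i\ge1,\qquad i=1,\dots,3h.$$

This task has $12h=5760s$ examples. Keeping the worse sign for each $i$ and using (10), we get

$$L_t\ge6h\Big(1-\mathbf 1^\top w_t^u+\|G(\Pi_ew_t^u-w_t^v)\|_1\Big).\tag{14}$$

Every vertex belongs to the same number $Q$ of tasks, and $T=|U|Q$. We set $F_0=2|U|Q^{p/q}$, so that $F_0\le2T$. For fixed $s$, the construction takes polynomial time.

*Completeness.* Suppose that a labeling $a$ satisfies all edges. Each task puts weight $1$ on the features $(u,a(u))$ and $(v,a(v))$. The loss is zero and the penalty is $F_0$.

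*Soundness.* Suppose that at most a fraction $1/(10s^2)$ of the edges can be satisfied. Let $\zeta=s^{1-p}/1000$, and take any solution with $\Omega_{p,q}\le\zeta F_0$. We show that $L\ge\zeta F_0$.

For any vertex $v\in U\cup V$, let $W_{v,a}$ be the mean of $|w_{t,(v,a)}|$ over the $Q$ tasks at $v$, and let $\phi_v=\sum_aW_{v,a}^p$. The power mean inequality gives $\Omega_{p,q}\ge Q^{p/q}\sum_v\phi_v$. The mean of $\phi_v$ over the $2|U|$ vertices is therefore at most $\zeta$.

Call $v$ *good* if $\phi_v\le10\zeta$. At most $|U|/5$ vertices are not good, so at least $4/5$ of the edges have two good ends. For good $v$, define the list $\Lambda_v=\{a:W_{v,a}>1/s\}$. Then

$$|\Lambda_v|\le s^p\phi_v\le s,\qquad\sum_{a\notin\Lambda_v}W_{v,a}\le s^{p-1}\phi_v\le\frac1{100}.\tag{15}$$

Label each vertex that has a non-empty list by a uniform element of that list. An edge with good ends and $\pi_e(\Lambda_u)\cap\Lambda_v\ne\emptyset$ is then satisfied with probability at least $1/s^2$. Such edges must form a fraction at most $1/10$. Hence at least $7/10$ of the edges have good ends and $\pi_e(\Lambda_u)\cap\Lambda_v=\emptyset$.

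Call a task $(e,G)$ *clean* if $e$ is one of these edges and $G$ satisfies the conclusion of Lemma 2 for $I=\pi_e(\Lambda_u)\cup\Lambda_v$. The set $I$ is the same for all tasks of an edge, so at least $0.63\,T$ tasks are clean.

For a clean task $t$, write $w_t^u=\bar w^u+\tilde w^u$ and $w_t^v=\bar w^v+\tilde w^v$, where the bars denote the restrictions to the lists. Let $r_t=\|\tilde w^u\|_1+\|\tilde w^v\|_1$. The vectors $\Pi_e\bar w^u$ and $\bar w^v$ have disjoint supports contained in $I$, so

$$\|G(\Pi_e\bar w^u-\bar w^v)\|_1\ge\|\Pi_e\bar w^u\|_1\ge\mathbf 1^\top\bar w^u\ge\mathbf 1^\top w_t^u-r_t.$$

Also $\|G(\Pi_e\tilde w^u-\tilde w^v)\|_1\le3r_t$. By (14), we obtain $L_t\ge6h(1-4r_t)$.

By (15), the sum of $r_t$ over clean tasks is at most $2|U|Q/100=T/50$. Therefore

$$L\ge6h\,(0.63-0.08)\,T=3.3\,hT\ge\zeta F_0.$$

Every solution thus has $F\ge\zeta F_0$. ∎

### D. Finite precision

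We check that the operations of Section III can be carried out with rational numbers.

*Condition (8).* The constraints (4) and $\Gamma\le\gamma$ are linear and are checked exactly. Let $q'$ be the conjugate exponent of $q$. Rounding down the entries of the extremal vector in Hölder's inequality gives a rational $v\ge0$ with $\|v\|_{q'}\le1$ and $v^\top z_{\cdot,j}\ge\frac12\|z_{\cdot,j}\|_q$. The inequality $v^\top z_{\cdot,j}\le\theta_j$ is valid on $\mathcal R$. Either it is a cut, or it certifies $\|z_{\cdot,j}\|_q\le2\theta_j$.

*Convex subproblems.* A test point (7) is an additive approximate minimizer of an explicit convex function over a rational polytope, which we treat in its affine hull.

In step 3 of Algorithm 1, we set $f_{t,k}=0$ if $u_{t,k}=0$. Otherwise we expand $f_{t,k}$ on a maximal linearly independent subfamily of the $K_k(x_{i,t},\cdot)$. The norm constraints then define a product of full-dimensional rational ellipsoids, and the bias may be restricted to $|b_t|\le1+\kappa\sum_ku_{t,k}$. The required accuracy is $\xi_t\ge\omega/T$.

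In both problems, the radii and Lipschitz constants have polynomial bit size. The ellipsoid method therefore returns an exactly feasible rational point of the required accuracy in deterministic polynomial time [16]. The loss $L_t(f_t)$ is rational and is compared with $3\xi_t$ exactly.

*Sampling.* The Poisson means are rational and at most $4N$. Such variables can be generated exactly in polynomial expected time, by comparing the bits of a uniform variable with increasingly accurate values of the distribution function. The size of $S$ is Poisson with polynomially bounded mean, so each of its fixed moments is polynomially bounded. Each round thus takes polynomial expected time, conditionally on the earlier ones.
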